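\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Leg}{\mathsf{L}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1.} \textit{#2}}

\title{A practical existence theorem with optimal latent dimension for convolutional reduced order models in any space dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced order models based on convolutional autoencoders are widely used as surrogates for parametric PDEs. Franco and Brugiapaglia proved an error bound for such models when the solution depends holomorphically on the parameters and belongs to $H^s(0,1)$. Their bound decays like $m^{1/2-s}$ in the latent dimension $m$, and they left open both the case of several space variables and the training of the autoencoder. We address both questions and improve the rate. For solutions in $W^{s,q}(\Omega)$, with $\Omega\subset\R^d$, $q\ge2$ and $s>d/q$, we construct a problem-independent autoencoder for which the trained model has error $O(m^{-s/d})$, plus a sampling term that does not depend on $m$. The bound is nonasymptotic and uniform in space and in the parameters. No problem-independent autoencoder with a continuous encoder has a better rate, and a linear encoder cannot do better than $m^{1/q-s/d}$. We also show that the encoder and a linear convolutional decoder can be trained on the same snapshots, and that a latent dimension polylogarithmic in the accuracy is then sufficient. For the parametric diffusion equation, the rate improves from $m^{-1/2}$ to $m^{-1}$ in one dimension, and the theory extends to two and three dimensions.
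\end{abstract}

\section{Introduction}

Optimal control, inverse problems and uncertainty quantification require the solution of a Partial Differential Equation (PDE) for many values of a parameter $\mu\in\R^p$. Reduced Order Models (ROMs) make this affordable by learning an inexpensive surrogate from a limited number of high-fidelity solutions, called snapshots. In Deep Learning-based ROMs (DL-ROMs), a convolutional autoencoder compresses the snapshots and a further network predicts the compressed variables from the parameters \cite{FDM,LC}.

The first mathematical studies of these models dealt mainly with expressivity. They include bounds on the latent dimension \cite{FMZ}, on convolutional decoders in one space variable \cite{FFMZ}, and on multilevel Convolutional Neural Networks (CNNs) for diffusion problems \cite{HGE}. A \emph{practical existence theorem}, in the sense of \cite{ABDM}, also specifies a sample size and a loss function whose minimizers are accurate. Franco and Brugiapaglia \cite{FB} proved such a theorem for convolutional DL-ROMs on an interval. Among the problems listed in their conclusions are the extension to several space variables and the training of the encoder and the decoder.

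Since then, near-optimal sample complexity bounds have been obtained for holomorphic operators with infinite-dimensional inputs \cite{ADM,HWZ}; see \cite{BFN} for a survey. In these works the outputs are encoded and decoded by given linear maps. Trained nonlinear autoencoders are analyzed in \cite{LDLL}, with mean-square errors that decay algebraically in the sample size. To our knowledge, \cite[Theorem 1]{FB} remains the best practical existence theorem for convolutional DL-ROMs.

\subsection{Main contributions}

Let $\G:\mu\mapsto u_\mu$ be a parameter-to-solution map on $\Theta=[-1,1]^p$, and let $Pu\in\R^{N_h}$ be the vector of values of $u$ on a grid of step $h$. A DL-ROM consists of an encoder, a decoder and a reduced network,
\[
\Psi':\R^{N_h}\to\R^m,\qquad \Psi:\R^m\to\R^{N_h},\qquad \phi:\R^p\to\R^m .
\]
The reduced network is fitted to the codes $\Psi'(Pu_{\mu_i})$ of $N$ random snapshots, and the resulting network $\hat\phi$ gives the surrogate $\Psi\circ\hat\phi$. For holomorphic maps into $H^s(0,1)$, with $s$ a positive integer, \cite[Theorem 1]{FB} yields
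\begin{equation}\label{eq:old}
\big(\E_\mu\|Pu_\mu-\Psi(\hat\phi(\mu))\|_\infty^2\big)^{1/2}\lesssim m^{1/2-s}+\sqrt m\,\exp\big(-\gamma\bar N^{1/(2p)}/\sqrt2\big)
\end{equation}
with high probability. Here $\bar N$ equals $N$ up to logarithms and must exceed a threshold that depends on $\G$ and $m$. The decoder has $O(m\log(1/h))$ weights. The encoder comes from a density argument, has weights that depend on $\G$, and has no size bound.

We prove three results.
\begin{itemize}
\item Theorem~\ref{thm:main} holds in every dimension $d$ and for every $W^{s,q}$ with $2\le q<\infty$ and $s>d/q$. It replaces $m^{1/2-s}$ by $m^{-s/d}$, removes the factor $\sqrt m$, and replaces the mean over $\mu$ by a supremum. One autoencoder serves all operators with a given norm bound. Its decoder has $O(m+\log(1/h))$ weights, and its encoder has size polynomial in $m$.
\item Theorem~\ref{thm:trained} covers models in which the autoencoder is trained as well. No further snapshots are needed.
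\item Theorem~\ref{thm:lower} shows that $m^{-s/d}$ is optimal for problem-independent autoencoders, and that it is out of reach of linear encoders.
\end{itemize}

The last point explains the main difficulty. The proof of \eqref{eq:old} uses an encoder that is close to a linear map, so that the codes inherit the holomorphy of $\G$. An optimal encoder must be nonlinear, and its codes need not be holomorphic. We resolve this by keeping the \emph{decoder} linear and by training $\phi$ with a linear method whose Lebesgue constant is bounded. Training then commutes with decoding, and no regularity of the codes is required. This calls for a small CNN whose range is an order-optimal subspace for uniform approximation, and for a penalty that makes least squares on random points stable in the uniform norm.

Several tools are borrowed. Subspaces with uniform error $m^{-s/d}$ go back to Kashin \cite{Kashin}, with sharp finite-dimensional bounds in \cite{GG} and the multilevel reduction in \cite{Maiorov}. To give such a subspace a convolutional structure, we adapt the small-ball method \cite{Mendelson,DLR}, which was applied to four-wise independent rows in \cite{JKM}. Tensor products were used to save randomness in a related problem in \cite{IS}. Our encoder unrolls an iterative method, as in \cite{GL}; for the computation of Kashin representations by truncation, see \cite{LV}. Uniformly bounded filtered approximation, and its interpretation as penalized least squares, are known when suitable quadrature rules are available \cite{ACSW,LGM}. We treat unweighted random samples with the concentration argument of \cite{CDL}. The lower bounds adapt standard arguments on widths, in particular that of \cite{DHM}.

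\subsection{Outline}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the results and applies them to a diffusion model. The proofs occupy Sections~\ref{sec:proof} and~\ref{sec:proof2}, and Section~\ref{sec:conclusion} discusses limitations. Three technical lemmas are proved in the appendices.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Regularity assumptions}

Let $\Omega\subset(0,1)^d$ be a nonempty open set and let $h=2^{-k}$, $k\ge1$. The \emph{nodes} $x_1,\dots,x_{N_h}$ are the points of $\overline\Omega\cap h\mathbb Z^d$, and $Pu=(u(x_j))_{j=1}^{N_h}$. Fix real numbers $2\le q<\infty$ and $s>d/q$. With $B=(0,2)^d$, we define $W^{s,q}(\Omega)$ as the space of restrictions of the Sobolev--Slobodeckij space $W^{s,q}(B)$, normed by
\[
\|u\|_{s,q}=\inf\{\|U\|_{W^{s,q}(B)}:\ U|_\Omega=u\}.
\]
Its elements are continuous on $\overline\Omega$. On Lipschitz domains this is the usual space, with an equivalent norm. For $\rho>1$, let $\mathcal E_\rho=\{(z+z^{-1})/2:1\le|z|\le\rho\}$ be the Bernstein ellipse, and let $\varrho$ be the uniform probability measure on $\Theta$.

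\begin{definition}[Admissible operators]\label{def:adm}
A map $\G:\mu\mapsto u_\mu$ is \emph{$M$-admissible} if
\begin{itemize}
\item[i)] $\|u_\mu\|_{s,q}\le M$ for all $\mu\in\Theta$;
\item[ii)] for some $\rho>1$ and $M_\rho>0$, each function $\mu\mapsto u_\mu(x_j)$ extends holomorphically to a neighborhood of $\mathcal E_\rho^p$, with modulus at most $M_\rho$ on $\mathcal E_\rho^p$.
\end{itemize}
For such a map and $t\ge1$, we set
\[
\Gamma(t)=M_\rho\Big(\frac{\sqrt\rho+1}{\sqrt\rho-1}\Big)^p\exp\Big(-\frac{\log\rho}{36}\,t^{1/p}\Big).
\]
\end{definition}

The maps considered in \cite{FB} are holomorphic on a polyellipse $\mathcal E_{\rho_1}\times\dots\times\mathcal E_{\rho_p}$ with values in $H^s(0,1)$. They are admissible with $\rho=\min_j\rho_j$, and with $M$ and $M_\rho$ bounded by a multiple of their norm.

Let $E_n$ be the maximum over $j$ of the error of best uniform approximation of $\mu\mapsto u_\mu(x_j)$ on $\Theta$ by polynomials of total degree at most $n$. By Cauchy's estimate, the Chebyshev coefficient of index $\nu\in\mathbb N_0^p$ has modulus at most $M_\rho2^{\|\nu\|_0}\rho^{-|\nu|}$, where $|\nu|=\sum_j\nu_j$ and $\|\nu\|_0$ counts the nonzero entries. Hence
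\begin{equation}\label{eq:En}
E_n\le M_\rho\,\rho^{-(n+1)/2}\sum_\nu2^{\|\nu\|_0}\rho^{-|\nu|/2}\le\Gamma(t)\qquad\text{for }n=\lfloor t^{1/p}/18\rfloor .
\end{equation}

\subsection{Background on neural networks}

A ReLU network alternates affine maps with the componentwise activation $\sigma(x)=\max\{x,0\}$, and ends with an affine map. Its \emph{depth} is the number of layers, and its \emph{size} is the number of nonzero weights and biases.

Our CNNs act on arrays $X(\kappa,i)$ with a channel index $\kappa$ and a position $i$ on either one or $d$ spatial axes. We only need convolutions of kernel size 1, and transposed convolutions of kernel size 2 and stride 2. We call them \emph{pointwise} and \emph{upsampling} layers. They are given by
\[
Y(\kappa',i)=\sum_\kappa W(\kappa',\kappa)X(\kappa,i),\qquad
Y(\kappa',2i+\beta)=\sum_\kappa W(\kappa',\kappa,\beta)X(\kappa,i),
\]
where $\beta$ has one entry in $\{0,1\}$ for each axis. A \emph{reshape} changes the format of an array and preserves the row-major order of its entries, the channel being the slowest index.

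A \emph{linear CNN} is a composition of these operations. A \emph{ReLU CNN} also applies $\sigma$ after every layer but the last. As in \cite{FB}, the size counts nonzero kernel entries, and reshapes contribute neither to depth nor to size. A decoder reads $z\in\R^m$ as $m$ channels at one position and returns an image with pixels $h\mathbb Z^d\cap[0,2)^d$. Pixels that are not nodes are discarded.

\section{Main result}\label{sec:main}

We first consider an autoencoder that is fixed before any data are seen.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $2\le q<\infty$ and $s>d/q$. There is a constant $C=C(d,s,q)$ with the following property. Let $p\ge1$, $m\ge2$, $M>0$, $N\ge1$ and $0<\varepsilon<1$. Set
\[
\tilde N=\frac{N}{108\log(2N/\varepsilon)},\qquad \Delta=\tilde N^{1/2},
\]
and assume that $\Delta\ge18^p$. Then there exist
\begin{itemize}
\item[a)] a class $\mathscr F$ of ReLU networks $\phi=W\tilde\Phi:\R^p\to\R^m$, with a fixed feature network $\tilde\Phi$ and a free matrix $W$, such that
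\[
\mathrm{depth}\le C\log\Delta\,\log(m\Delta),\qquad
\mathrm{size}\le C\big(p^3\Delta^{2/p}+p\Delta\log(m\Delta)+m\Delta\big);
\]
\item[b)] a penalty $\mathcal R(\phi)=\sum_\nu\lambda_\nu\|W_\nu\|_2^2$ on the columns $W_\nu$ of $W$, with explicit $\lambda_\nu\ge0$;
\item[c)] a ReLU CNN decoder $\Psi:\R^m\to\R^{N_h}$, whose weights depend only on $d,s,q,m,h$, with kernel size at most $2$, at most $m$ channels per layer, and
\[
\mathrm{depth}\le C\log(1/h),\qquad \mathrm{size}\le C\big(m+\log(1/h)\big);
\]
\item[d)] a ReLU encoder $\Psi':\R^{N_h}\to\R^m$ of depth and size at most $m^C$, which depends only on $d,s,q,m,h,\Omega$ and $M$,
\end{itemize}
such that the following holds with probability at least $1-\varepsilon$ over independent samples $\mu_1,\dots,\mu_N\sim\varrho$. For every $M$-admissible $\G$, the problem
\begin{equation}\label{eq:train}
\min_{\phi\in\mathscr F}\ \frac1N\sum_{i=1}^N\|\phi(\mu_i)-\Psi'(Pu_{\mu_i})\|_2^2+\mathcal R(\phi)
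\end{equation}
has a unique minimizer $\hat\phi$, and
\begin{equation}\label{eq:main}
\sup_{\mu\in\Theta}\ \max_{1\le j\le N_h}|u_\mu(x_j)-\Psi_j(\hat\phi(\mu))|\le CMm^{-s/d}+9\,\Gamma(\Delta).
\end{equation}
\end{theorem}

The sampling term is a multiple of $\exp(-\frac{\log\rho}{36}\tilde N^{1/(2p)})$. An accuracy $\tau$ is therefore reached with $m=O(\tau^{-d/s})$ and $\tilde N=O(\log^{2p}(1/\tau))$. Training amounts to solving one positive definite linear system with $m$ right-hand sides.

In the setting of \cite{FB}, both terms of \eqref{eq:old} are improved. The first gains a factor $m^{-1/2}$. For the second, the definition of $\bar N$ in \cite{FB} gives $\tilde N/\bar N\gtrsim\log(2N)$. Thus, for every $\gamma>0$, we have $\Gamma(\Delta)\le M_\rho\exp(-\gamma\bar N^{1/(2p)})$ as soon as $\bar N$ exceeds a threshold depending on $\rho$, $\gamma$ and $p$. Note that our constant depends on $s$, and that \eqref{eq:train} uses weight decay where \cite{FB} uses a square-root loss with an $\ell^{2,1}$ penalty.

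Next, we let the data determine the autoencoder through the reconstruction loss
\[
\mathcal L(\Psi,\Psi')=\max_{1\le i\le N}\|Pu_{\mu_i}-\Psi(\Psi'(Pu_{\mu_i}))\|_\infty .
\]
The latent dimension, now denoted by $m'$, can then be much smaller than the number of channels $m$.

\begin{theorem}\label{thm:trained}
There are constants $C$ and $C'$, depending only on $d,s,q$, such that the following holds in the setting of Theorem~\ref{thm:main} and on the same event. Let $1\le m'\le m$. Let $\mathscr A$ be the set of all pairs $(\Psi,\Psi')$ in which
\begin{itemize}
\item $\Psi:\R^{m'}\to\R^{N_h}$ is a linear CNN with at most $m$ channels per layer, depth at most $C\log(1/h)$ and size at most $C(m'm+\log(1/h))$;
\item $\Psi':\R^{N_h}\to\R^{m'}$ is a ReLU network of depth and size at most $m^C$.
\end{itemize}
Let $\G$ be $M$-admissible, let $\eta\ge0$, and let $(\hat\Psi,\hat\Psi')\in\mathscr A$ be any pair with $\mathcal L(\hat\Psi,\hat\Psi')\le\inf_{\mathscr A}\mathcal L+\eta$. Let $\hat\phi$ solve \eqref{eq:train} with $m'$ outputs and encoder $\hat\Psi'$. Then
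\[
\sup_{\mu\in\Theta}\|Pu_\mu-\hat\Psi(\hat\phi(\mu))\|_\infty\le C'\big(Mm^{-s/d}+\Gamma(m')\big)+9\,\Gamma(\Delta)+9\eta .
\]
\end{theorem}

Here all weights of the autoencoder are trainable, and the same $N$ snapshots are used in both stages. A latent dimension $m'=O(\log^p(1/\tau))$ suffices for accuracy $\tau$. Our last result shows that such a reduction is possible only if the autoencoder is adapted to the problem.

\begin{theorem}\label{thm:lower}
There is $c_0=c_0(\Omega,d,s,q)>0$ such that the following holds for $1\le m\le c_0h^{-d}$.
\begin{itemize}
\item[i)] If $\Psi':\R^{N_h}\to\R^m$ is continuous, there is $u$ with $\|u\|_{s,q}\le1$ such that
\[
\Psi'(Pu)=\Psi'(-Pu)\qquad\text{and}\qquad\|Pu\|_\infty\ge c_0m^{-s/d}.
\]
\item[ii)] If $\Psi'$ is linear, the same holds with $\|Pu\|_\infty\ge c_0m^{1/q-s/d}$.
\item[iii)] Let $\Psi:\R^m\to\R^{N_h}$ be a ReLU network with $\ell$ layers of at most $w$ neurons each, the output layer included. If $m_*:=m\ell\log_2(w+1)\le c_0h^{-d}$, there is $u$ with $\|u\|_{s,q}\le1$ and $\inf_z\|Pu-\Psi(z)\|_\infty\ge c_0m_*^{-s/d}$.
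\end{itemize}
\end{theorem}

In (i) and (ii), the constant maps $\mu\mapsto\pm u$ are $1$-admissible and produce identical codes. For any fixed decoder and any sample size, a model trained on these codes has error at least $\|Pu\|_\infty$ on one of the two maps. So the first term of \eqref{eq:main} is sharp, and the first term of \eqref{eq:old} is the best possible for a fixed linear encoder. Part (iii) covers the situation of \cite{FB}, where the decoder is fixed but the encoder may depend on $\G$. For decoders of depth $O(\log(1/h))$ and width polynomial in $1/h$, this freedom gains at most a power of $\log(1/h)$.

\subsection{Application to a parametric diffusion model}

Let $\Omega$ be a Lipschitz domain and $F\in L^2(\Omega)$, and consider
\[
-\nabla\cdot(a_\mu\nabla u_\mu)=F\ \text{ in }\Omega,\qquad u_\mu=0\ \text{ on }\partial\Omega,\qquad a_\mu=a_0+\sum_{j=1}^p\mu_j\psi_j .
\]
We assume that $a_0,\psi_j\in L^\infty(\Omega)$ and that $a_\mu\ge a_{\min}>0$ for all $\mu\in\Theta$. In each of the following cases, $A(\mu)=-\nabla\cdot(a_\mu\nabla\,\cdot)$ is an isomorphism $X\to Y$ for all $\mu\in\Theta$.
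\begin{center}
\begin{tabular}{llll}
Setting & $X$ & $Y$ & Rate in \eqref{eq:main}\\ \hline
$d=1$ & $H_0^1$ & $H^{-1}$ & $m^{-1}$\\
$d=2$, for some $q>2$ & $W_0^{1,q}$ & $W^{-1,q}$ & $m^{-1/2}$\\
$d\le3$, $\Omega$ convex, $a_0,\psi_j$ Lipschitz & $H^2\cap H_0^1$ & $L^2$ & $m^{-2/d}$
\end{tabular}
\end{center}
These facts follow from the Lax--Milgram lemma, from \cite{Groger}, and from \cite[Theorem 3.2.1.2]{Grisvard}, respectively. The map $A$ extends affinely to $\mathbb C^p$, and inversion is holomorphic on the open set of isomorphisms. Hence $\zeta\mapsto A(\zeta)^{-1}F\in X$ is holomorphic on a neighborhood of $\Theta$, which contains $\mathcal E_\rho^p$ for some $\rho>1$. Since $X$ embeds into $C(\overline\Omega)$, the solution map is admissible, with constants independent of $h$. In \cite{FB}, only the first row is treated, with the rate $m^{-1/2}$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

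The proof has six steps. Steps 1--4 construct the autoencoder, and Steps 5--6 analyze the training. Constants denoted by $C$ depend only on $d,s,q$ and may change from line to line.

Set $\alpha=s-d/q$, $c=\lceil s\rceil^d$ and $K=k+1$. For $0\le j\le K$, partition $[0,2)^d$ into the $2^{jd}$ half-open dyadic cubes of \emph{level} $j$. Each is labelled by its binary digits $\beta_1,\dots,\beta_j\in\{0,1\}^d$. In each cube we place $c$ interpolation points, forming a scaled copy of $\{0,1/\lceil s\rceil,\dots,1-1/\lceil s\rceil\}^d$.

For $y\in\R^{c2^{jd}}$, let $S_jy$ be the function that takes the values $y$ at these points and is, on each cube, a polynomial of degree less than $\lceil s\rceil$ in each variable. Then $\|S_jy\|_\infty\le C\|y\|_\infty$. Let $I_j$ be the corresponding interpolation operator. Every pixel is an interpolation point of level $K$, so $PI_KU=PU$.

\step{1}{If $\|U\|_{W^{s,q}(B)}\le1$, then $\|U-I_jU\|_\infty\le C2^{-j\alpha}$. For $j\ge1$, we have $I_jU-I_{j-1}U=S_jy_j$ with $\|y_j\|_q\le C2^{-j\alpha}$.}

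\begin{proof}
On the unit cube, the $W^{s,q}$ distance of a function from the polynomials of degree less than $\lceil s\rceil$ is at most a constant times its $W^{s,q}$ seminorm. This is the Bramble--Hilbert lemma, proved for real $s$ in \cite{DS}. By the Sobolev embedding and scaling, every cube $Q$ of level $j$ satisfies
\[
\sup_Q|U-I_jU|\le C2^{-j\alpha}|U|_{W^{s,q}(Q)} .
\]
Moreover, $\sum_Q|U|^q_{W^{s,q}(Q)}\le1$. Both claims follow, because $y_j$ lists the values of $U-I_{j-1}U$ at $c2^d$ points in each cube of level $j-1$.
\end{proof}

\step{2}{There are a constant $C_1=C_1(d,s,q)$ and a matrix $\Psi\in\R^{N_h\times m}$, with entries bounded by $C$, such that every $u\in W^{s,q}(\Omega)$ admits $z\in\R^m$ with}
\begin{equation}\label{eq:width}
\|Pu-\Psi z\|_\infty\le C_1m^{-s/d}\|u\|_{s,q},\qquad \|z\|_2\le C_1m\|u\|_{s,q}.
\end{equation}
\textit{In addition, there is a set $\mathcal N$ of at most $m^C$ nodes such that}
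\begin{equation}\label{eq:sensors}
\|\Psi z\|_\infty\le c\,\|(\Psi z)|_{\mathcal N}\|_\infty\qquad\text{for all }z\in\R^m.
\end{equation}

\begin{proof}
By homogeneity, it suffices to treat $u=U|_\Omega$ with $\|U\|_{W^{s,q}(B)}\le1$. Let $m_0=m_0(d,s,q)$ be a sufficiently large constant. If $m<m_0$, take $\Psi=0$. If $m\ge2^{Kd}$, let the first $2^{Kd}$ latent variables be the pixel values, and let $\mathcal N$ contain all nodes. From now on, $m_0\le m<2^{Kd}$.

\emph{Construction.} Let $J$ be the largest integer with $t:=c2^{Jd}\le m/16$. Then $J<K$ and $m\le Ct$. Put $L=\min\{K,\lceil Js/\alpha\rceil\}$, so that $L\ge J$ and $2^{Ld}\le Cm^{s/\alpha}$. By Step 1 if $L<K$, and trivially if $L=K$,
\begin{equation}\label{eq:trunc}
\|PU-PI_LU\|_\infty\le Cm^{-s/d}.
\end{equation}

Consider arrays $X(j,\iota,\beta_1,\dots,\beta_L)$ with $0\le j\le L$, $1\le\iota\le c$ and $\beta_i\in\{0,1\}^d$. Let $X_j\in\R^{c2^{jd}}$ collect the entries with first index $j$ and $\beta_{j+1}=\dots=\beta_L=0$. Define
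\[
\Sigma X=\sum_{j=0}^L\vartheta_jS_jX_j,\qquad
\vartheta_j=\begin{cases}0,&j<J,\\ 2^{-(j-J)\alpha/2},&j\ge J.\end{cases}
\]
Let $b$ be the largest power of two with $b^5\le t$, and let $r$ be the least integer with $b^r\ge c(L+1)2^{Ld}$. Then $b\ge4$ and $r\le C$. We regard $X$, in row-major order, as the initial segment of a vector in $\R^{b^r}$.

Let $I$ be the set of coordinates belonging to $X_{J+1},\dots,X_L$. Give those of $X_j$ the weight $\omega_i=\sqrt{2d(j-J)}$. Then
\[
\sum_{i\in I}e^{-\omega_i^2}\le t\sum_{l\ge1}(2e^{-2})^{dl}\le t .
\]
Lemma~\ref{lem:kashin} provides sign vectors $a_1,\dots,a_t\in\R^{b^r}$. Let $a_{t+1},\dots,a_{2t}$ be the unit vectors of the $t$ coordinates of $X_J$, and set
\begin{equation}\label{eq:decoder}
\Psi z=P\Sigma X,\qquad X=\sum_{l=1}^{2t}z_la_l .
\end{equation}
The entries of $\Psi$ are bounded by $C\sum_j\vartheta_j\le C$.

\emph{Approximation.} Let $\xi=(y_j/\vartheta_j)_{J<j\le L}\in\R^I$ and $\theta=t^{-1/q}\|\xi\|_q$. Step 1 gives $\|\xi\|_q\le C2^{-J\alpha}$, whence $\theta\le Cm^{-s/d}$. At most $t$ entries of $\xi$ exceed $\theta$ in modulus. Let $\xi'$ retain these entries and vanish elsewhere. Then $\|\xi-\xi'\|_\infty\le\theta$, and $\|\xi'\|_2\le\sqrt t\,\theta$ by H\"older's inequality.

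Applying Lemma~\ref{lem:kashin} to $\xi'$, we obtain $z_1,\dots,z_t$ with $\sum_{l\le t}|z_l|\le C\sqrt t\,\theta$ and
\[
\|X_j-y_j/\vartheta_j\|_\infty\le C\theta\sqrt{j-J},\qquad J<j\le L .
\]
The variables $z_{t+1},\dots,z_{2t}$ only affect $X_J$. We choose them so that $S_JX_J=I_JU$, and set the remaining variables to zero. Then $\|z\|_\infty\le C\sqrt m$, which gives the second bound in \eqref{eq:width}. The first follows from \eqref{eq:trunc} and
\[
\|I_LU-\Sigma X\|_\infty\le C\theta\sum_{j>J}2^{-(j-J)\alpha/2}\sqrt{j-J}\le Cm^{-s/d}.
\]

\emph{The set $\mathcal N$.} On each cube of level $L$, the function $\Sigma X$ lies in a polynomial space of dimension $c$. Consider the evaluation functionals on this space at the nodes in the cube. Select among them a basis of their span with maximal absolute determinant. By Cramer's rule, each of the other functionals is a combination of the selected ones with coefficients in $[-1,1]$. The selected nodes, at most $c2^{Ld}$ in total, satisfy \eqref{eq:sensors}.
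\end{proof}

\step{3}{The map $\Psi$ is realized exactly by a linear CNN, and by a ReLU CNN, satisfying the bounds in (c).}

\begin{proof}
This is immediate in the two trivial cases of Step 2. Otherwise, we implement the two maps in \eqref{eq:decoder} in turn.

\emph{The map $z\mapsto X$.} Each $a_l$ is a Kronecker product $a_l^{1}\otimes\dots\otimes a_l^{r}$. Its factors belong to a dictionary consisting of the sign vectors in Lemma~\ref{lem:kashin} and the unit vectors of $\R^b$. The dictionary has $g\le b^4+b$ elements, so $gb\le2t$.

Suppose that, for each $l\le2t$, some channel holds $z_l\,a_l^1\otimes\dots\otimes a_l^{i}$. This is true of the input for $i=0$. Group the indices $l$ according to the value of $a_l^{i+1}$, and cut each group into as few blocks as possible with $\lceil2t/g\rceil$ slots each. There are at most $2g$ blocks. Now perform the following operations.
\begin{enumerate}
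\item A pointwise layer with $2t$ unit weights sends each $l$ to its channel (block, slot). This uses at most $2g\lceil2t/g\rceil\le8t$ channels.
\item A reshape moves the slot index into the position, leaving one channel per block.
\item A pointwise layer replaces each channel by $b$ copies, multiplied by the $b$ entries of the dictionary vector of that block. This uses at most $2gb\le4t$ channels and weights.
\item A sequence of $\log_2b$ upsampling layers with unit weights moves the bits of the copy index to the end of the position index, starting with the most significant bit. Each layer halves the number of channels, so at most $8t$ weights are used in total.
\item A reshape moves the slot index back into the channel.
\end{enumerate}
The channel of $l$ now holds $z_l\,a_l^1\otimes\dots\otimes a_l^{i+1}$. After $r$ rounds, a pointwise layer sums the channels and returns $X$. The depth is at most $C\log m$ and the size is at most $Cm$.

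\emph{The map $X\mapsto\Sigma X$.} Reshape $X$ so that $(\beta_1,\dots,\beta_L)$ runs along the first of $d$ spatial axes, the other axes having length one. This gives $b^r/2^{Ld}\le bc(L+1)$ channels. A pointwise layer keeps the channels $(j,\iota)$ and multiplies those with $j=0$ by $\vartheta_0$.

For $i=0,\dots,L$, we produce an array with channels $(j,\iota)$, $i\le j\le L$, and spatial shape $(2^{(L-i)d}2^i)\times2^i\times\dots\times2^i$. A position consists of the unread digits $\beta_{i+1},\dots,\beta_L$, which form the slowest part of the first axis, and of a cube of level $i$, with digits $\beta_1,\dots,\beta_i$. The array has two properties:
\begin{itemize}
\item for $j>i$, channel $(j,\iota)$ holds $X(j,\iota,\beta_1,\dots,\beta_L)$;
\item where all unread digits vanish, the channels $(i,\cdot)$ hold the values of $\sum_{j\le i}\vartheta_jS_jX_j$ at the interpolation points of the cube.
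\end{itemize}
Both hold for $i=0$. Let $R_\beta\in\R^{c\times c}$ map the interpolation values of a polynomial on a cube to its interpolation values on the child $\beta$. To pass from $i$ to $i+1$, reshape so that $\beta_{i+1}$ joins the channel index, and call the result $Z$. Then apply the upsampling layer whose output on the child $\beta$ is
\[
Z(j,\cdot,\beta)\ \text{ in the channels }j>i+1,\qquad
R_\beta Z(i,\cdot,0)+\vartheta_{i+1}Z(i+1,\cdot,\beta)\ \text{ in the channels }j=i+1 .
\]
This preserves both properties and uses at most $C(L+1)$ weights and channels.

After level $L$, another $K-L$ upsampling layers with kernels $R_\beta$ reach level $K$. A pointwise layer then selects the lower corner of each cube, which is the pixel. This part has depth $K+2$ and size at most $C(L^2+K)$.

Since $L\le C\log m$ and $\log m\le CK$, the whole linear CNN satisfies the depth and size bounds. If $m_0$ is large enough, its hidden arrays have at most $m/2$ channels. To obtain a ReLU CNN, store each hidden array $Z$ as $(\sigma(Z),\sigma(-Z))$, with the sign as the slowest channel index, and use $Z=\sigma(Z)-\sigma(-Z)$. This is compatible with the reshapes. It doubles the number of hidden channels and multiplies the size by at most four.
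\end{proof}

The next step is stated with an extra matrix $O$, which is needed only for Theorem~\ref{thm:trained}.

\step{4}{Let $O\in\R^{m\times m'}$ have orthonormal columns, and let $\tau>0$. There is a ReLU network $\Psi':\R^{N_h}\to\R^{m'}$, of depth and size at most $m^C$, with the following property. If $\|v-\Psi Oz^*\|_\infty\le\tau$ and $\|z^*\|_2\le2m^{1+s/d}\tau$, then}
\[
\|v-\Psi O\Psi'(v)\|_\infty\le(3c+1)\tau,\qquad\|\Psi'(v)\|_2\le2\|z^*\|_2 .
\]

\begin{proof}
Let $Y$ consist of the rows of $\Psi O$ indexed by $\mathcal N$. By Step 2, $\|Y\|^2\le\lambda:=m^C$. Let $\varsigma(x)=\sigma(x-\tau)-\sigma(-x-\tau)$, and set
\[
f(z)=\tfrac12\|\varsigma(v|_{\mathcal N}-Yz)\|_2^2 .
\]
This is half the squared distance of $v|_{\mathcal N}-Yz$ from a cube. Thus $f$ is convex with a $\lambda$-Lipschitz gradient, and $f(z^*)=0$. Gradient descent reads
\[
z^0=0,\qquad z^{i+1}=z^i+\lambda^{-1}Y^\top\varsigma(v|_{\mathcal N}-Yz^i).
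\]
By the standard descent inequality \cite[proof of Theorem 3.1]{BT}, the values $f(z^i)$ are nonincreasing and
\[
\tfrac2\lambda f(z^{i+1})\le\|z^i-z^*\|_2^2-\|z^{i+1}-z^*\|_2^2 .
\]
Take $T=\lceil4\lambda m^{2+2s/d}\rceil$ and $\Psi'(v)=z^T$. Summing over $i$ gives $\|z^T-z^*\|_2\le\|z^*\|_2$ and $2f(z^T)\le\lambda\|z^*\|_2^2/T\le\tau^2$.

It follows that $\|v|_{\mathcal N}-Yz^T\|_\infty\le2\tau$, so $\|Y(z^T-z^*)\|_\infty\le3\tau$. The error bound is now a consequence of \eqref{eq:sensors}. Each iteration is one ReLU layer of size $O(m|\mathcal N|+m)$, in which $z^i$ and $v|_{\mathcal N}$ are carried forward through their positive and negative parts.
\end{proof}

The encoder in (d) is that of Step 4, with $O$ the identity and $\tau=\tau_0:=C_1Mm^{-s/d}$. By \eqref{eq:width}, whenever $\|u\|_{s,q}\le M$,
\begin{equation}\label{eq:auto}
\|Pu-\Psi\Psi'(Pu)\|_\infty\le(3c+1)\tau_0,\qquad\|\Psi'(Pu)\|_2\le2m^{1+s/d}\tau_0 .
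\end{equation}

We turn to the reduced network. For $\nu\in\mathbb N_0^p$, let $\Leg_\nu$ be the tensor Legendre polynomial with $\Leg_\nu(1,\dots,1)=1$, and let $d_\nu=\prod_j(2\nu_j+1)$. The functions $\Phi_\nu=\sqrt{d_\nu}\,\Leg_\nu$ are orthonormal in $L^2(\varrho)$. Put
\[
D_a=\sum_{|\nu|\le a}d_\nu\Leg_\nu,\qquad H_a=\sum_{|\nu|\le a}d_\nu .
\]
Given $n\ge1$, take $a=2pn$ and define a filter of de la Vall\'ee Poussin type by
\begin{equation}\label{eq:filter}
\frac{D_aD_{a+n}}{H_a}=\sum_{\nu\in\Lambda}v_\nu d_\nu\Leg_\nu,\qquad
V(\mu,\mu')=\sum_{\nu\in\Lambda}v_\nu\Phi_\nu(\mu)\Phi_\nu(\mu'),
\end{equation}
where $\Lambda$ is the set of indices with $v_\nu\ne0$. Let $\mathcal V_nf=\int V(\cdot,\mu')f(\mu')\,d\varrho(\mu')$.

We study this kernel on the product of spheres $\mathbb M=(\mathbb S^2)^p$, with its uniform probability measure. The map $\pi:\mathbb M\to\Theta$, which takes the last coordinate on each sphere, sends this measure to $\varrho$. Write $x\cdot y=(x_1\cdot y_1,\dots,x_p\cdot y_p)$, and let $\Pi_a$ be the space of polynomials of total degree at most $a$ on $\mathbb M$. By the addition theorem for spherical harmonics \cite[Chapter 9]{AAR}, $D_a(x\cdot y)$ is the reproducing kernel of $\Pi_a$. In particular, $\dim\Pi_a=H_a$, and $y\mapsto D_a(x\cdot y)$ has $L^2$ norm $\sqrt{H_a}$.

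Now fix $n=\lfloor\Delta^{1/p}/18\rfloor\ge1$ and $\Phi=(\Phi_\nu)_{\nu\in\Lambda}$. Lemma~\ref{lem:filter} shows that
\[
\lambda_\nu:=v_\nu^{-1}-1\ge0,\qquad \lambda_\nu=0\ \text{ for }|\nu|\le n,\qquad |\Lambda|\le\Delta,\qquad \sup_\Theta\|\Phi\|_2\le\Delta .
\]
Let $\tilde\Phi$ be the network of Lemma~\ref{lem:relu}, with $\sup_\Theta\|\tilde\Phi-\Phi\|_2\le\delta:=m^{-s/d}/(30\Delta^3)$. This defines $\mathscr F$ and $\mathcal R$, and proves (a) and (b).

Let $\mathbf G=\frac1N\sum_i\Phi(\mu_i)\Phi(\mu_i)^\top$ and $\mathbf Q=\mathbf G+\operatorname{diag}(\lambda_\nu)$. Define $\tilde{\mathbf Q}$ in the same way from $\tilde\Phi$. When these matrices are invertible, set
\[
w_i(\mu)=\tfrac1N\Phi(\mu)^\top\mathbf Q^{-1}\Phi(\mu_i),\qquad
\tilde w_i(\mu)=\tfrac1N\tilde\Phi(\mu)^\top\tilde{\mathbf Q}^{-1}\tilde\Phi(\mu_i).
\]
By the normal equations, the unique minimizer of \eqref{eq:train} for arbitrary codes $z_1,\dots,z_N$ is then $\hat\phi=\sum_i\tilde w_iz_i$.

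\step{5}{With probability at least $1-\varepsilon$, the matrices $\mathbf Q$ and $\tilde{\mathbf Q}$ are positive definite and, for all $\mu\in\Theta$ and all polynomials $f$ of total degree at most $n$,}
\begin{equation}\label{eq:lebesgue}
\sum_i|w_i(\mu)|\le8,\qquad\sum_iw_i(\mu)f(\mu_i)=f(\mu),\qquad\sum_i|\tilde w_i(\mu)-w_i(\mu)|\le m^{-s/d}.
\end{equation}

\begin{proof}
The claim only concerns the law of the $\mu_i$. We may therefore write $\mu_i=\pi(y^i)$, with $y^i$ independent and uniform on $\mathbb M$.

We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} in the following form. If $\zeta_1,\dots,\zeta_N\in\R^H$ are independent, $\E\zeta_i\zeta_i^\top=\mathbf I$ and $\|\zeta_i\|_2^2\le H$, then $\|\frac1N\sum_i\zeta_i\zeta_i^\top-\mathbf I\|\le1/6$ except with probability $2H\exp(-N/(108H))$. Apply it to the values at $y^i$ of an orthonormal basis of $\Pi_{7pn}$. By Lemma~\ref{lem:filter}, $H=H_{7pn}\le\tilde N$. So, with probability at least $1-\varepsilon$,
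\begin{equation}\label{eq:MZ}
\Big|\frac1N\sum_ig_1(y^i)g_2(y^i)-\int_{\mathbb M}g_1g_2\Big|\le\frac16\|g_1\|_{L^2}\|g_2\|_{L^2}\qquad\text{for all }g_1,g_2\in\Pi_{7pn}.
\end{equation}
We work on this event. Since $\Phi_\nu\circ\pi\in\Pi_{7pn}$ for $\nu\in\Lambda$, we have $\mathbf Q\succeq\mathbf G\succeq\frac56\mathbf I$.

For $\xi\in\R^N$, let $\hat{\mathcal V}\xi=\frac1N\sum_iV(\cdot,\mu_i)\xi_i$. For a function $f$, write $\hat{\mathcal V}f$ when $\xi_i=f(\mu_i)$. By Lemma~\ref{lem:filter}, $V(\mu,\pi(y))$ is an average over $x$ of $H_a^{-1}D_a(x\cdot y)D_{a+n}(x\cdot y)$, and $H_{a+n}\le e^2H_a$. The Cauchy--Schwarz inequality and \eqref{eq:MZ} give
\begin{equation}\label{eq:V1}
\|\hat{\mathcal V}\xi\|_\infty\le\tfrac76\sqrt{H_{a+n}/H_a}\,\|\xi\|_\infty\le4\|\xi\|_\infty .
\end{equation}
Next, let $f\in\operatorname{span}\{\Phi_\nu:\nu\in\Lambda\}$. Apply \eqref{eq:MZ} with $g_1(y)=D_a(x\cdot y)f(\pi(y))$ and $g_2(y)=D_{a+n}(x\cdot y)$. Both have degree at most $7pn$, and $\|g_1\|_{L^2}\le\sqrt{H_a}\|f\|_\infty$. Averaging over $x$, we obtain
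\begin{equation}\label{eq:V2}
\|\hat{\mathcal V}f-\mathcal V_nf\|_\infty\le\tfrac e6\|f\|_\infty\le\tfrac12\|f\|_\infty .
\end{equation}

Now take $f=\sum_iw_i\xi_i$. Its coefficient vector $\mathbf f$ solves $\mathbf Q\mathbf f=\frac1N\sum_i\Phi(\mu_i)\xi_i$. With $\mathbf F=\operatorname{diag}(v_\nu)$, the definition of $\lambda_\nu$ gives $\mathbf F\mathbf Q=\mathbf I+\mathbf F\mathbf G-\mathbf F$. Multiplying the system by $\mathbf F$ therefore yields
\[
f+(\hat{\mathcal V}f-\mathcal V_nf)=\hat{\mathcal V}\xi .
\]
By \eqref{eq:V1} and \eqref{eq:V2}, $\|f\|_\infty\le8\|\xi\|_\infty$. As $\xi$ is arbitrary, this is the first assertion. The second holds because $\mathbf Q\mathbf f=\mathbf G\mathbf f$ when $f$ has degree at most $n$.

Finally, $\|\tilde{\mathbf Q}-\mathbf Q\|\le3\Delta\delta\le1/3$. Both inverses thus have norm at most $2$, and their difference has norm at most $12\Delta\delta$. Replacing the three factors of $w_i$ one at a time gives
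\[
N|\tilde w_i(\mu)-w_i(\mu)|\le4\Delta\delta+24\Delta^3\delta+2\Delta\delta\le m^{-s/d}.\qedhere
\]
\end{proof}

\step{6}{The error bound \eqref{eq:main} holds on the event of Step 5.}

\begin{proof}
Let $\Xi$ be any linear map into $\R^{N_h}$, let $z_1,\dots,z_N$ be any codes in its domain, and let $\hat\phi=\sum_i\tilde w_iz_i$. By linearity,
\begin{align*}
\Xi\hat\phi(\mu)-Pu_\mu={}&\sum_i\tilde w_i(\mu)(\Xi z_i-Pu_{\mu_i})+\sum_i(\tilde w_i(\mu)-w_i(\mu))Pu_{\mu_i}\\
&+\Big(\sum_iw_i(\mu)Pu_{\mu_i}-Pu_\mu\Big).
\end{align*}
We bound each term with \eqref{eq:lebesgue}. In each component of the last term, we first subtract a best polynomial approximation of degree $n$, and obtain the bound $9E_n$. Since $\|Pu_{\mu_i}\|_\infty\le CM$, inequality \eqref{eq:En} gives
\begin{equation}\label{eq:oracle}
\sup_{\mu\in\Theta}\|\Xi\hat\phi(\mu)-Pu_\mu\|_\infty\le9\max_i\|\Xi z_i-Pu_{\mu_i}\|_\infty+CMm^{-s/d}+9\,\Gamma(\Delta).
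\end{equation}
Take $\Xi=\Psi$ and $z_i=\Psi'(Pu_{\mu_i})$, and apply \eqref{eq:auto}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:trained} and~\ref{thm:lower}}\label{sec:proof2}

\begin{proof}[Proof of Theorem~\ref{thm:trained}]
On the event of Step 5, inequality \eqref{eq:oracle} holds simultaneously for all linear decoders and all codes, including those that depend on the data. It thus suffices to show that
\[
\inf_{\mathscr A}\mathcal L\le C\big(Mm^{-s/d}+\Gamma(m')\big).
\]
Let $n'=\lfloor(m')^{1/p}/18\rfloor$, and let $\mathcal V_0$ denote the mean over $\Theta$. By Lemma~\ref{lem:filter}, $\mathcal V_{n'}$ has rank at most $m'$ and reproduces polynomials of degree $n'$. Its kernel has $L^1$ norm at most $e$ in the second variable.

Let $(\Psi,\Psi')$ be the autoencoder of Theorem~\ref{thm:main}. Apply $\mathcal V_{n'}$ to each component of the continuous map $\mu\mapsto\Psi'(Pu_\mu)$, and call the result $g$. The values of $g$ span a space of dimension at most $m'$. They therefore lie in the range of a matrix $O\in\R^{m\times m'}$ with orthonormal columns. Since $\Psi$ commutes with $\mathcal V_{n'}$, estimates \eqref{eq:auto} and \eqref{eq:En} give
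\[
\|Pu_\mu-\Psi g(\mu)\|_\infty\le\tau:=e(3c+1)\tau_0+(1+e)\Gamma(m'),\qquad
\|g(\mu)\|_2\le2e\,m^{1+s/d}\tau_0\le2m^{1+s/d}\tau .
\]
Step 4, with $v=Pu_\mu$ and $z^*=O^\top g(\mu)$, yields an encoder $\Psi''$ such that $\mathcal L(\Psi O,\Psi'')\le(3c+1)\tau$. The matrix $O$ is a pointwise layer with at most $m'm$ weights, so $(\Psi O,\Psi'')\in\mathscr A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof, constants may also depend on $\Omega$. Let $n\ge1$ be at most a small constant times $h^{-d}$. Since $\Omega$ contains a cube, there is a dyadic number $h'\in[h,1]$, comparable to $n^{-1/d}$, such that $\Omega$ contains $n$ points of $h'\mathbb Z^d$. These are nodes, say $x_1,\dots,x_n$.

Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)^d$ with $\chi(0)=1$, and set $u_\xi=\sum_i\xi_i\chi((\cdot-x_i)/h')$. Then
\begin{equation}\label{eq:bumps}
u_\xi(x_i)=\xi_i,\qquad\|u_\xi\|_{s,q}\le Cn^{s/d-1/q}\|\xi\|_q\le Cn^{s/d}\|\xi\|_\infty .
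\end{equation}
The norm bound follows by scaling for integer orders, and by the interpolation inequality for the others. In each case below, the required function is $u_\xi/\|u_\xi\|_{s,q}$.

(i) Take $n=2m$. By the Borsuk--Ulam theorem, there is $\xi$ with $\|\xi\|_\infty=1$ and $\Psi'(Pu_\xi)=\Psi'(-Pu_\xi)$. Apply \eqref{eq:bumps}.

(ii) Take $n=2m$. The kernel of $\xi\mapsto\Psi'Pu_\xi$ has dimension at least $m$, so its orthogonal projector has a diagonal entry of at least $1/2$. Hence the kernel contains a vector with $\|\xi\|_q\le\|\xi\|_2=1$ and $\|\xi\|_\infty\ge2^{-1/2}$. Apply \eqref{eq:bumps}.

(iii) A family of $w$ affine functions $f_i$ on $\R^m$ produces at most $\sum_{i\le m}\binom wi\le(w+1)^m$ patterns $(\mathbf 1_{f_i(z)>0})_i$. Once the patterns of the previous layers are fixed, the pre-activations of a layer are affine in $z$. The outputs of $\Psi$ therefore produce at most $(w+1)^{m\ell}=2^{m_*}$ patterns.

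With $n=\lfloor m_*\rfloor+1$, some pattern on $x_1,\dots,x_n$ never occurs. Let $\xi_i=1$ where this pattern equals $1$, and $\xi_i=-1$ elsewhere. For every $z$ there is $i\le n$ with $\xi_i\Psi_i(z)\le0$. The error at that node is at least $1/\|u_\xi\|_{s,q}$, and \eqref{eq:bumps} concludes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have proved a practical existence theorem for convolutional DL-ROMs in any space dimension. For an autoencoder that is fixed in advance, the error decays at the optimal rate $m^{-s/d}$, which requires a nonlinear encoder but only a linear decoder. The same analysis applies to trained autoencoders with linear decoders, since \eqref{eq:oracle} involves the reconstruction error only on the training snapshots.

Several limitations remain. The exponent $1/(2p)$ in the sampling term is that of \cite{FB}, and we make no claim about its optimality. In particular, the sample size is exponential in $p$. Our bound only uses the smallest ellipse parameter, so it may overtake \eqref{eq:old} only at very large sample sizes when the problem is strongly anisotropic. The sign vectors in the decoder are obtained by a probabilistic argument, and the exponent in the size of the encoder is large. The hidden layers of the reduced network are fixed, as in \cite{ABDM,FB}. Finally, Theorem~\ref{thm:trained} concerns near-minimizers of a nonconvex loss and does not show that a particular optimizer finds them.

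\appendix

\section{Kronecker products of sign vectors}

The following lemma is a weighted form of the Kashin--Garnaev--Gluskin estimate in which the approximating vectors have a product structure.

\begin{lemma}\label{lem:kashin}
Let $b\ge4$ be a power of two and let $r,t\ge1$. Let $I$ be a set of coordinates of $\R^{b^r}$, with weights $\omega_i\ge1$ such that $\sum_{i\in I}e^{-\omega_i^2}\le t$. There are a set $\mathcal D\subset\{\pm1\}^b$ with $|\mathcal D|\le b^4$ and vectors $a_1,\dots,a_t$, each a Kronecker product of $r$ elements of $\mathcal D$, with the following property. For every $\xi\in\R^I$ there is $z\in\R^t$ such that
\[
\|z\|_\infty\le\frac{C_r}{t}\|\xi\|_2,\qquad\Big|\xi_i-\sum_{l=1}^tz_l(a_l)_i\Big|\le\frac{C_r\,\omega_i}{\sqrt t}\|\xi\|_2\quad\text{for all }i\in I,
\]
where $C_r$ depends only on $r$.
\end{lemma}

\begin{proof}
\emph{Moments.} Evaluate a uniformly random polynomial of degree at most three over the field $\mathbb F_b$ at all points of $\mathbb F_b$, and apply a nontrivial additive character. This gives a vector of four-wise independent uniform signs. Let $\mathcal D$ be the set of its values, and let $a$ be the Kronecker product of $r$ independent copies. Then
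\[
\E\langle a,y\rangle^2=\|y\|_2^2,\qquad\E\langle a,y\rangle^4\le3^r\|y\|_2^4 .
\]
The identity is clear, and the inequality for $r=1$ follows by expanding the power. For $r>1$, write $a=a'\otimes a''$ with $a''\in\R^b$, and split $y$ into the corresponding slices $y_1,\dots,y_b$. Conditioning on $a'$ and using Minkowski's inequality, we get by induction
\[
\E\langle a,y\rangle^4\le3\,\E\Big(\sum_j\langle a',y_j\rangle^2\Big)^2\le3\Big(\sum_j\big(\E\langle a',y_j\rangle^4\big)^{1/2}\Big)^2\le3^r\|y\|_2^4 .
\]
H\"older's inequality now gives $\E|\langle a,y\rangle|\ge\kappa\|y\|_2$, with $\kappa=3^{-r/2}$.

\emph{A uniform lower bound.} Choose $\lambda\ge2$, depending only on $r$, with $2e^{1/2-\lambda^2/4}\le\kappa/8$. Let $\beta=\kappa/(8\lambda)$ and
\[
T=\Big\{y\in\R^I:\ \|y\|_2\le1,\ \sum_i\omega_i|y_i|\le\beta\sqrt t\Big\}.
\]
Let $a_1,\dots,a_t$ be independent copies of $a$, and let $g=t^{-1/2}\sum_l\epsilon_la_l$ with independent uniform signs $\epsilon_l$. Symmetrization and the contraction inequality for suprema without absolute values \cite[proof of Theorem 4.12]{LT} give
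\begin{equation}\label{eq:symm}
\E\sup_{y\in T}\Big(\E|\langle a,y\rangle|-\frac1t\sum_l|\langle a_l,y\rangle|\Big)\le\frac2{\sqrt t}\,\E\sup_{y\in T}\langle g,y\rangle .
\end{equation}
Each $g_i$ is a normalized sum of $t$ independent signs. Thus $\mathbb P(|g_i|>x)\le2e^{-x^2/2}$, and $\E(|g_i|-x)_+^2\le4e^{-x^2/2}$ for $x\ge0$. Split $|g_i|$ at the level $\lambda\omega_i$ and use $e^{-\lambda^2\omega_i^2/2}\le e^{1-\lambda^2/2}e^{-\omega_i^2}$. This yields
\[
\E\sup_{y\in T}\langle g,y\rangle\le\lambda\beta\sqrt t+\Big(\sum_{i\in I}4e^{-\lambda^2\omega_i^2/2}\Big)^{1/2}\le\frac\kappa4\sqrt t .
\]
Fix a realization for which the supremum on the left of \eqref{eq:symm} is at most $\kappa/2$. By distinguishing whether or not $y/\|y\|_2\in T$, we obtain
\[
\|y\|_2\le\frac2{\kappa t}\sum_l|\langle a_l,y\rangle|+\frac1{\beta\sqrt t}\sum_i\omega_i|y_i|\qquad\text{for all }y\in\R^I .
\]

\emph{Duality.} The right-hand side is the support function of the compact convex set
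\[
\Big\{\sum_lz_l\,a_l|_I+\zeta:\ \|z\|_\infty\le\frac2{\kappa t},\ |\zeta_i|\le\frac{\omega_i}{\beta\sqrt t}\Big\}.
\]
This set therefore contains the Euclidean unit ball of $\R^I$, which is the claim.
\end{proof}

\section{Auxiliary results on Legendre polynomials}

\begin{lemma}\label{lem:filter}
Let $n\ge1$ and $a=2pn$. The objects in \eqref{eq:filter} have the following properties.
\begin{itemize}
\item[i)] If $\nu\in\Lambda$, then $0<v_\nu\le1$ and $|\nu|\le5pn$. If $|\nu|\le n$, then $v_\nu=1$.
\item[ii)] $H_{a+n}\le e^2H_a$, $H_{7pn}\le(18n)^{2p}$ and $|\Lambda|\le(18n)^p$.
\item[iii)] $V(\mu,\pi(y))$ is the mean of $H_a^{-1}D_a(x\cdot y)D_{a+n}(x\cdot y)$ over $x$ in the product of circles $\pi^{-1}(\mu)$. Moreover, $\int|V(\mu,\cdot)|\,d\varrho\le e$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The degree of $D_aD_{a+n}$ is $2a+n\le5pn$. A product of two Legendre polynomials is a nonnegative combination of Legendre polynomials \cite[Section 6.8]{AAR}. Hence $D_a\Leg_\nu=\sum_{\nu'}g_{\nu'}\Leg_{\nu'}$ with $g_{\nu'}\ge0$, and evaluation at $(1,\dots,1)$ gives $\sum_{\nu'}g_{\nu'}=H_a$. By orthogonality,
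\[
v_\nu=\frac1{H_a}\int D_a\Leg_\nu D_{a+n}\,d\varrho=\frac1{H_a}\sum_{|\nu'|\le a+n}g_{\nu'}\in[0,1].
\]
If $|\nu|\le n$, the last sum contains all nonzero $g_{\nu'}$.

(ii) The generating function of $(H_j)_{j\ge0}$ is $(1+x)^p(1-x)^{-2p-1}$. Thus
\[
H_j=\sum_{i=0}^p\binom pi\binom{j-i+2p}{2p}.
\]
Since $a-p\ge pn$, passing from $j=a$ to $j=a+n$ multiplies each term by at most $(1+1/p)^{2p}\le e^2$. The inequality $\binom xl\le(ex/l)^l$ gives
\[
H_{7pn}\le2^p(9en/2)^{2p}\le(18n)^{2p},\qquad|\Lambda|\le\binom{5pn+p}p\le(6en)^p\le(18n)^p .
\]

(iii) By the product formula for Legendre polynomials \cite[Chapter 9]{AAR}, the mean of $\Leg_\nu(x\cdot y)$ over $x\in\pi^{-1}(\mu)$ is $\Leg_\nu(\mu)\Leg_\nu(\pi(y))$. This proves the representation. The Cauchy--Schwarz inequality on $\mathbb M$ then bounds the integral by $\sqrt{H_{a+n}/H_a}\le e$.
\end{proof}

The last lemma follows the emulation of Chebyshev polynomials in \cite{OS}.

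\begin{lemma}\label{lem:relu}
Let $n\ge1$, $\Delta\ge(18n)^p$ and $0<\delta<1$. There is a ReLU network $\tilde\Phi:\R^p\to\R^\Lambda$ with $\sup_\Theta\|\tilde\Phi-\Phi\|_2\le\delta$. Its depth is $O(\log\Delta\,\log(\Delta/\delta))$ and its size is $O(p^3\Delta^{2/p}+p\Delta\log(\Delta/\delta))$, with universal constants.
\end{lemma}

\begin{proof}
Let $D=5pn\le\Delta$ and $\delta'=\delta/(5\Delta^4)$. By \cite[Proposition 3]{Yarotsky}, multiplication on $[-1,1]^2$ is approximated within $\delta'$ by a ReLU network of depth and size $O(\log(1/\delta'))$. We clip all computed polynomials and products to $[-1,1]$.

In each variable, the Chebyshev polynomials of degree at most $D$ are obtained in $\lceil\log_2D\rceil$ rounds from
\[
T_{2l}=2T_l^2-1,\qquad T_{2l+1}=2T_lT_{l+1}-T_1 .
\]
Round $i$ has size $O(2^i\log(1/\delta'))$, including the transport of earlier values. The errors satisfy $e_0=0$ and $e_i\le4e_{i-1}+2\delta'$, so they never exceed $4D^2\delta'$.

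Each univariate Legendre polynomial is a convex combination of Chebyshev polynomials \cite[Section 6.4]{AAR}. All those of degree at most $D$ are therefore obtained with the same accuracy, using $O(pD^2)$ further weights.

For each $\nu\in\Lambda$, a binary tree of $p-1$ multiplications gives $\Leg_\nu$ with error at most $5pD^2\delta'\le5\Delta^3\delta'$. We multiply the result by $\sqrt{d_\nu}$. Since $\sum_{\nu\in\Lambda}d_\nu\le H_{7pn}\le\Delta^2$, the Euclidean error is at most $\delta$. Adding up the depths and sizes, and using $|\Lambda|\le\Delta$, gives the stated bounds.
\end{proof}

\end{document}
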